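# A Critical Angle for Total Variation Regularisation in Limited Angle Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In limited angle tomography an edge is called invisible if no measured line is tangent to it. We determine when Total Variation (TV) regularisation nevertheless recovers a piecewise constant image stably. Every such image, with smooth edges meeting at non-zero angles, has a critical angle. If the tilt range exceeds it, then the whole image, including its invisible edges, is recovered at a Hölder rate whose exponent does not depend on the size of the missing wedge. If the tilt range is smaller, then the worst-case error decays only logarithmically, however the regularisation parameter is chosen. The critical angle depends only on the tangent directions and the signs of the jumps at corners and junctions. It is zero for smooth disjoint edges, has a closed form for overlapping smooth shapes, and is positive for every polygon with no side parallel to the central beam.

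## 1 Introduction

### 1.1 Problem Formulation

In electron tomography and tomosynthesis the beam can only be tilted through angles $|\theta|\le\Phi$ with $\Phi<\pi/2$. Write $\mathcal R$ for the X-ray transform and $S$ for the restriction to these angles. The task is to recover an image $u^\dagger$ from data $b$ with $\|b-S\mathcal Ru^\dagger\|_2\le\delta$.

Edges tangent to a measured line produce singularities in the data, while the remaining, invisible, edges do not [2, 3]. The problem is severely ill-posed [4], and on classes defined by Sobolev bounds its stability is only logarithmic [5, 6].

A standard remedy for piecewise constant samples is TV regularisation [7]. Tovey et al. [1] observe that it recovers a phantom well from clean limited angle data, but blurs the invisible edges once noise is added. This motivates their joint model for reconstruction and sinogram inpainting, which they test on concentric rings, a sum of ellipses and a faceted crystal. They leave open how invisible singularities ought to be regularised. We address the question underlying theirs:

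*For which images and tilt ranges does the TV prior determine the invisible edges, and hence the missing part of the sinogram, in a stable way?*

### 1.2 Context and Proposed Approach

There are three main lines of work on recovery guarantees for TV.

- A source condition gives rates in the Bregman distance [9] and convergence of level sets [10]. A non-degenerate version gives exact support recovery [11]. The condition is a hypothesis in these results, and it fails at corners even for denoising [12].
- For pixel images there are uniqueness results from few projections [8]. They do not describe stability in the continuum.
- Closest to our work, Holler and Wirth [13] prove Hölder rates in $L^1$ by constructing dual variables. They treat anisotropic TV, low-pass Fourier data, and images with horizontal and vertical edges which satisfy a sign condition.

We know of no earlier result deciding between algebraic and logarithmic rates for TV with a missing wedge.

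Our approach is to magnify each junction and ask for a dual vector field there which is homogeneous of degree zero. This gives a convex feasibility problem on the circle, and we show that its solvability decides the rate.

Several ingredients are borrowed. Dual certificates with quadratic decay come from super-resolution [14], and their use for $L^1$ bounds follows [13]. We pass from a variational inequality to a rate as in [15]. The use of moments along rays is classical; see [16] for a quantitative version.

### 1.3 Overview and Contributions

Our main contribution is Theorem 3.2. It shows that a single angle $\Phi_c(u^\dagger)<\pi/2$ separates Hölder from logarithmic convergence. Curved edges, corners and junctions of any order are allowed, and no source condition is assumed.

Section 2 fixes notation, Section 3 states the theorem and Section 4 proves it. In Section 5 we compute or bound $\Phi_c$ for the three kinds of geometry considered in [1]. For instance, a sum of ellipses with transversal crossings becomes stable as soon as at most one curve is invisible at each crossing.

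## 2 Preliminaries

### 2.1 The X-ray Transform

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp(\theta)=e(\theta+\pi/2)$. Define
$$\mathcal Ru(\theta,s)=\int u(se^\perp(\theta)+te(\theta))\,dt .$$
Fix $0<\Phi<\pi/2$ and write $K=S\mathcal R$. An unlabelled norm is that of $L^2([-\Phi,\Phi]\times\mathbb R)$.

The *tilt* of a direction is $\tau(\theta)=\operatorname{dist}(\theta,\pi\mathbb Z)$. The invisible directions form two open arcs, and the visible frequencies form a double cone:
$$I_\Phi=\{\theta:\tau(\theta)>\Phi\},\qquad V=\{te^\perp(\theta):t\in\mathbb R,\ |\theta|\le\Phi\}.$$
The Fourier slice theorem gives
$$\|Kf\|^2=\frac1{2\pi}\int_V|\hat f(\xi)|^2\,\frac{d\xi}{|\xi|}.\tag{2.1}$$
In particular, $K$ is injective on compactly supported functions.

Throughout, $\rho_h$ is an even, non-negative mollifier of radius $h$. Positive constants $c,C$ may depend on the image, the domain, $\Phi$ and other fixed parameters, but never on $\delta$.

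### 2.2 Total Variation Regularisation

Let $\Omega$ be an open disc, and let $X$ be the space of functions in $\mathrm{BV}(\mathbb R^2)$ which vanish outside $\Omega$. With $\mathrm{TV}(u)=|Du|(\mathbb R^2)$, we consider any minimiser
$$u_\lambda\in\operatorname*{argmin}_{u\in X}\ \tfrac12\|Ku-b\|^2+\lambda\,\mathrm{TV}(u).\tag{2.2}$$

**Definition 2.1.** A *piecewise constant image* is a function $u^\dagger$, compactly supported in $\Omega$, which is locally constant off a finite union $\Gamma$ of *edges* with the following properties.

- Each edge is an embedded $C^\infty$ closed curve, or an embedded arc which is $C^\infty$ up to its endpoints.
- The jump of $u^\dagger$ across each edge is non-zero.
- Edges meet only at endpoints, called *junctions*. The edges leaving a junction do so in distinct directions.

Thus a corner is a junction with two edges. We write $d(x)=\operatorname{dist}(x,\Gamma)$, and $\nu$ for the unit normal to $\Gamma$ which points towards the larger value of $u^\dagger$.

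At a junction $J$, let $\Theta=\{\theta_j\}\subset\mathbb T$ be the directions of the outgoing edges. Along the $j$-th edge, $\nu$ tends to $\nu_j=\sigma_je^\perp(\theta_j)$, where $\sigma_j=\pm1$. Two edges form a *straight pair* if their directions are opposite and their limiting normals agree, that is, $\theta_k=\theta_j+\pi$ and $\sigma_k=-\sigma_j$.

### 2.3 Homogeneous Vector Fields

A real distribution $g$ on $\mathbb T$ has even and odd parts $g_e,g_o=\frac12(g\pm g(\cdot+\pi))$. Let $H$ be the periodic Hilbert transform, with multiplier $-i\operatorname{sgn}n$. On odd distributions $H^2=-1$, and $H$ is convolution with $\operatorname{p.v.}1/(2\pi\sin\theta)$. Define
$$Tg=g_e+Hg_o .$$
The operator $T$ is orthogonal on $L^2$, is bijective on $C^\infty$ and commutes with convolution.

To a field $Z=(A,B)\in L^\infty(\mathbb T,\mathbb R^2)$ we associate
$$z(re(\theta))=A(\theta)e(\theta)+B(\theta)e^\perp(\theta),\qquad g_Z=A+B',$$
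so that $\operatorname{div}z=g_Z(\theta)/r$. Even and odd parts of $Z$ are taken in the components $A,B$.

**Lemma 2.2.**

1. The Fourier transform of $g(\theta)/r$ is supported in $V$ if and only if $Tg=0$ on $I_\Phi$. It is $O(1/|\xi|)$ if $g$ is smooth.
2. If $Tg=0$ on an open set $U=U+\pi$, then $g$ is odd and real analytic on $U$.
3. If $g=Hg=0$ on an open arc, then $g=0$.

*Proof.* The transform of $e^{in\theta}/r$ at $te(\varphi)$, $t>0$, is $2\pi(-i)^{|n|}e^{in\varphi}/t$. Hence the transform of $g/r$ at $te^\perp(\theta)$ is $2\pi(g_e+iHg_o)(\theta)/t$. By parity, $Tg$ vanishes on a symmetric set exactly when $g_e$ and $Hg_o$ both do. This proves 1.

For 2, use $g_o=-H(Hg_o)$ and the analyticity of the kernel away from its poles. For 3, note that $g+iHg$ is the boundary value of a holomorphic function on the disc. ∎

**Lemma 2.3.** *Let $|Z|\le1$ almost everywhere.*

1. On an interval where $g_Z=0$, the function $B$ needs length at least $\pi$ to pass between $1$ and $-1$.
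2. If $g_Z$ is smooth near $\theta_0$ and $|B(\theta_0)|=1$, then $g_Z(\theta_0)=0$, $A=O(|\theta-\theta_0|)$ and $1-|B|=O(|\theta-\theta_0|^2)$.
3. Suppose, in addition to the hypotheses of 2, that $|Z|^2\le1-c|\theta-\theta_0|^2$ near $\theta_0$. Then $Z$ can be altered in an arbitrarily small neighbourhood so as to be smooth near $\theta_0$, keeping $g_Z$, $B(\theta_0)$ and a bound of this form.

The proof is given in Appendix A.

## 3 The Critical Angle

**Definition 3.1.** A *certificate* for a junction $J$ at angle $\Phi$ is a field $Z=(A,B)\in L^\infty(\mathbb T,\mathbb R^2)$ such that
$$|Z|\le1,\qquad Tg_Z=0\ \text{ on }I_\Phi,\qquad B(\theta_j)=\sigma_j\ \text{ for all }\theta_j\in I_\Phi .$$
Let $\Phi_J$ be the infimum of the angles in $(0,\pi/2)$ at which $J$ has a certificate. The *critical angle* of $u^\dagger$ is $\Phi_c=\max_J\Phi_J$, with $\Phi_c=0$ if there are no junctions.

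By Lemma 2.2, $B$ is locally Lipschitz on $I_\Phi$, so its point values make sense. A certificate at one angle is a certificate at every larger angle. We shall see in Section 5 that $\Phi_c<\pi/2$ always.

**Theorem 3.2.** *Let $u^\dagger$ be a piecewise constant image. Let $\delta>0$ be sufficiently small, and consider data with $\|b-Ku^\dagger\|\le\delta$.*

*(i) Suppose $\Phi>\Phi_c$. Let $\mu=1/6$. If no junction has a straight pair one may take $\mu=1/3$, and if there are no junctions one may take any $\mu\in(0,1/2)$. Then, for every $M$ and all $u\in X$ with $\mathrm{TV}(u)\le M$,*
$$c\|u-u^\dagger\|_1^2\le\mathrm{TV}(u)-\mathrm{TV}(u^\dagger)+C\|K(u-u^\dagger)\|^{2\mu}.\tag{3.1}$$
*For $\lambda=\delta^{2-2\mu}$ and all such data,*
$$\|u_\lambda-u^\dagger\|_1\le C\delta^\mu .$$

*(ii) Suppose $\Phi<\Phi_c$. Then there are such data for which*
$$\|u_\lambda-u^\dagger\|_1\ge\frac{c}{\log^2(1/\delta)}\qquad\text{for every }\lambda>0.$$
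*If $\varepsilon>0$ is fixed and $\lambda\ge\delta^{2-\varepsilon}$, then this bound holds for all such data, including $b=Ku^\dagger$.*

**Remark 3.3.**

- The inpainted sinogram $\mathcal Ru_\lambda$ obeys the same dichotomy. Put $f=u_\lambda-u^\dagger$. In case (i), $\|\mathcal Rf\|_1\le C\|f\|_1\le C\delta^\mu$. In case (ii), $\mathrm{TV}(f)$ is bounded, so mollification gives $\|f\|_1\le Ch+Ch^{-1/2}\|\mathcal Rf\|_2$ for $0<h<1$. Hence $\|\mathcal Rf\|_2\ge c/\log^3(1/\delta)$.
- Suppose $u^\dagger\ge0$ and the constraint $u\ge0$ is added to (2.2), as in [1]. The proof of (i) is unchanged. So is that of (ii), provided $u^\dagger$ is positive around some junction with $\Phi_J>\Phi$.
- We make no claim at $\Phi=\Phi_c$, and we do not claim that the exponents are optimal.

## 4 Convergence Analysis

### 4.1 Sketch Proof

The theorem follows from three lemmas.

- Lemma 4.1 shows that, without a certificate, a perturbation at scale $r$ lowers the TV by $cr$ while changing the data by only $e^{-c/r}$.
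- Lemma 4.2 shows that, after any increase of the angle, a certificate can be replaced by a smooth and non-degenerate one. There is one explicit exception. This is why no intermediate range of angles occurs.
- Lemma 4.6 adapts these local fields to the curved edges and joins them into one field, whose divergence can be tested against the data.

### 4.2 Invisible Descent Lemma

**Lemma 4.1.** *If a junction $J$ has no certificate at $\Phi$, then for all small $r>0$ there is $u_r\in X$ with*
$$\mathrm{TV}(u_r)\le\mathrm{TV}(u^\dagger)-cr,\qquad\|K(u_r-u^\dagger)\|\le Ce^{-c/r}.$$
*The difference $u_r-u^\dagger$ may be taken to be supported in any given disc about $J$ and bounded by any given positive constant.*

*Proof.* Put $J=0$. For each $\theta_j\in I_\Phi$, let $L_j$ be the ray with direction $\theta_j$ and let $\Pi_j=\{x\cdot\nu_j>0\}$. Choose disjoint narrow open sectors $\Sigma_j$ about these rays, with directions in $I_\Phi$ and containing no other direction of $\Theta$.

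Let $\mathcal T$ be the space of real functions
$$v=\psi+\sum_j\beta_j1_{\Pi_j},\qquad\psi\in\mathcal S(\mathbb R^2),\quad\beta_j\in C_c^\infty(\Sigma_j),$$
whose spectrum has positive distance from $V$. Write $\nabla v$ for the absolutely continuous part of $Dv$, and $\Lambda(v)=\sum_j\int_{L_j}\beta_j$ for the total jump.

Let $m$ be an even smooth multiplier with bounded derivatives, equal to $1$ within distance $1$ of $V$ and to $0$ beyond distance $3$. For large $\xi\in\operatorname{supp}m$ we have $|\xi\cdot e(\theta_j)|\ge c|\xi|$. Since $\beta_j1_{\Pi_j}$ is smooth in the direction $e(\theta_j)$, it follows that $m(D)(\beta_j1_{\Pi_j})\in\mathcal S$.

*Step 1: some $v\in\mathcal T$ has $\|\nabla v\|_1+\Lambda(v)<0$.* Otherwise $|\Lambda(v)|\le\|\nabla v\|_1$ on $\mathcal T$. By Hahn–Banach there is then a field $z$ with
$$\|z\|_\infty\le1,\qquad\int z\cdot\nabla v=-\Lambda(v)\quad\text{for all }v\in\mathcal T.\tag{4.1}$$
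The set of such fields is convex, weak-* compact and invariant under dilations. By the Markov–Kakutani theorem it contains a homogeneous field $z$, with components $Z=(A,B)$.

Testing with $v\in\mathcal S\cap\mathcal T$ shows that $\operatorname{div}z$ has spectrum in $V$. So $Tg_Z=0$ on $I_\Phi$, and $\operatorname{div}z$ is smooth in each $\Sigma_j$.

Next take $f=\beta1_{\Pi_j}$ with $\beta\in C_c^\infty(\Sigma_j)$, and $v=f-m(D)f\in\mathcal T$. The spectra of $\operatorname{div}z$ and $v*\rho_h$ are disjoint, so letting $h\to0$ gives $\int f\operatorname{div}z=\langle\operatorname{div}z,m(D)f\rangle$. Integration by parts therefore leaves only the boundary term,
$$\int z\cdot\nabla v=-\sigma_jB(\theta_j)\int_{L_j}\beta .$$
By (4.1), $B(\theta_j)=\sigma_j$. Thus $Z$ is a certificate, a contradiction.

*Step 2: moving the jumps onto the edges.* Fix $v$ from Step 1. Use coordinates $y_1,y_2$ along $e(\theta_j),\nu_j$. Near $\operatorname{supp}\beta_j$ the magnified edge set $\Gamma/r$ is a graph $y_2=\gamma_r(y_1)$, with $\gamma_r\to0$ in $C^\infty$. Put
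$$e_r=\sum_j\beta_j\big(1_{\{y_2>\gamma_r(y_1)\}}-1_{\Pi_j}\big).$$
The Fourier transform of the $j$-th term is
$$-\int_0^1\!\!\int\gamma_r(y_1)\,\beta_j(y_1,t\gamma_r(y_1))\,e^{-i(\xi_1y_1+t\xi_2\gamma_r(y_1))}\,dy_1\,dt .$$
For large $\xi\in\operatorname{supp}m$, the $y_1$-derivative of the phase has modulus at least $c|\xi|$. Repeated integration by parts, also after differentiating in $\xi$, shows that $m(D)e_r\to0$ in $\mathcal S$.

Hence $v_r=v+e_r-m(D)e_r$ is bounded in $L^1\cap L^\infty$ and jumps only on $\Gamma/r$. Its spectrum stays a fixed distance $c_0>0$ from $V$.

*Step 3: localisation.* Let $\chi$ be a cutoff supported in a small disc about $0$ and equal to $1$ near $0$. Set
$$w_r(x)=\chi(rx)e^{-r|x|^2}v_r(x),\qquad u_r=u^\dagger+t\,w_r(\cdot/r).$$
Here $t>0$ is fixed and so small that no jump of $u^\dagger$ changes sign. The factor multiplying $v_r$ tends to $1$ locally uniformly, and its gradient tends to $0$ uniformly. Therefore
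$$\mathrm{TV}(u_r)=\mathrm{TV}(u^\dagger)+tr\big(\|\nabla v\|_1+\Lambda(v)+o(1)\big).$$

Removing the factor $\chi(rx)$ changes $w_r$ by $O(e^{-c/r})$ in $L^1\cap L^2$. The transform of $e^{-r|x|^2}v_r$ is the convolution of $\hat v_r$ with $(4\pi r)^{-1}e^{-|\xi|^2/4r}$. On $V$, only the part $|\xi|\ge c_0$ of this Gaussian contributes, and that part has mass $e^{-c_0^2/4r}$. Thus $\hat w_r=O(e^{-c/r})$ in $L^2(V)\cap L^\infty(V)$. Formula (2.1) and rescaling complete the proof. ∎

### 4.3 Strict Certificates

Call a field $Z$ *strict* if it is smooth, $Z(\theta_j)=(0,\sigma_j)$ for every $\theta_j\in\Theta$, and $|Z|\le1-c\operatorname{dist}(\cdot,\Theta)^2$ for some $c>0$.

**Lemma 4.2.** *Suppose that $J$ has a certificate at $\Phi_0<\Phi$. Then at least one of the following holds.*

*(a) There is a strict field $Z$ with $Tg_Z$ supported in $\{\tau<\Phi\}$.*

*(b) The directions $\Theta\cap I_{\Phi_0}$ are exactly one straight pair.*

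*Proof.* By decreasing $\Phi$, we may assume that no $\theta_j$ has tilt in $(\Phi_0,\Phi]$. Write
$$I=I_{\Phi_0},\qquad U=\{\tau<\Phi\},\qquad F=\mathbb T\setminus U,\qquad E=\Theta\cap I .$$
Then $F$ consists of two compact arcs in $I$, and $E$ lies in their interiors.

Strict fields exist. Let $\omega=\prod_j(1-\cos(\theta-\theta_j))$, and let $\chi:\mathbb T\to[-1,1]$ be smooth and equal to $\sigma_j$ near each $\theta_j$. Since $\omega'^2\le C\omega$, for small $\eta>0$
$$Z=\chi\cdot(\eta\omega',\,1-\eta\omega)\quad\text{is strict, with}\quad g_Z=\chi'(1-\eta\omega).\tag{4.2}$$
We assume that (a) fails and deduce (b).

*Step 1: separation.* Let $\mathcal X$ be the space of smooth functions vanishing on $\Theta$, with the $C^1$ norm. The set $\mathcal G=\{g_Z:Z\text{ strict}\}$ is convex and contained in $\mathcal X$. It is open, because adding a small element of $\mathcal X$ to $A$ preserves strictness. By assumption it does not meet
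$$\mathcal V=\{g\in C^\infty:\operatorname{supp}Tg\subset U\}.$$

Hahn–Banach gives a continuous functional $\phi$ on $\mathcal X$ which is negative on $\mathcal G$ and zero on $\mathcal V\cap\mathcal X$. As $\mathcal X$ is closed and of finite codimension, $\phi$ extends to a distribution which vanishes on $\mathcal V$. Thus $T\phi=0$ on $U$, and $\phi$ is odd and analytic there.

A strict field remains strict under uniformly small smooth perturbations supported in a fixed compact subset of $\mathbb T\setminus\Theta$. So $\phi$ and $\phi'$ are locally measures off $\Theta$. In other words, $\phi\in\mathrm{BV}_{\rm loc}(\mathbb T\setminus\Theta)$.

*Step 2: every certificate maximises $\phi$.* Call $Z$ *admissible* if

- $|Z|\le1$,
- $g_Z$ is bounded near $F$ and smooth near $E$,
- $B(\theta_j)=\sigma_j$ for $\theta_j\in E$.

For such $Z$, the pairing $\langle\phi,g_Z\rangle$ is defined by a partition of unity: near each point, either one factor is smooth or both are bounded. Certificates at $\Phi_0$ are admissible. We claim that
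$$\langle\phi,g_Z\rangle\le0\ \text{ for admissible }Z,\qquad\langle\phi,g_Z\rangle=0\ \text{ for certificates at }\Phi_0.\tag{4.3}$$

For a certificate, $g_Z*\rho_h$ lies in $\mathcal V$ for small $h$. It converges to $g_Z$ as a distribution and in $C^\infty(I)$. This gives the equality.

For the inequality, first mix $Z$ with an arbitrarily small proportion of a strict field. We may then assume $|Z|\le1-c\operatorname{dist}(\cdot,\Theta)^2$ and, by Lemma 2.3, that $Z$ is smooth near $E$. Let $\chi$ be a cutoff equal to $1$ near $E$ and supported where $Z$ is smooth. Put
$$Z_h=\chi Z+((1-\chi)Z)*\rho_h .$$
For small $h$ this field is smooth, equals $Z$ near $E$, and has modulus less than $1$ off $E$. Moreover $g_{Z_h}\to g_Z$ as distributions and in $L^1$ near $F$, so the pairings converge.

Finally, use cutoffs to replace $Z_h$ by a strict field on arcs of length $\eta$ about $\Theta\setminus E$. The result is strict. These arcs lie in $U$, where $\phi$ is smooth, so the pairing changes by $O(\eta)$. This proves (4.3).

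From now on, $Z$ is a certificate at $\Phi_0$ and $g=g_Z$.

*Step 3: $\phi$ does not vanish identically on $U$.* Suppose it does. Then $\phi_o=H\phi_o=0$ on $U$, so $\phi$ is even by Lemma 2.2. It is supported in $F$.

If the signs $\sigma_j$ were constant on each arc of $F$, we could take $\chi$ in (4.2) locally constant near $F$. The resulting element of $\mathcal G$ would pair to zero with $\phi$, which is impossible. Hence one arc of $I$ contains both signs.

That arc is shorter than $\pi$, so $g\not\equiv0$ on it by Lemma 2.3. Since $g$ is odd and analytic on $I$, we have $g=g_{Z_o}$ there, and $Z_o$ cannot vanish almost everywhere on any subinterval of $I$.

Let $E^*=E\cup(E+\pi)$, and take an even $\chi\in C_c^\infty(I\setminus E^*)$ with $0\le\chi\le1$. Since $|Z_e|^2+|Z_o|^2\le1$,
$$|Z-\chi Z_o|\le1-\chi+\chi|Z_e|\le1-\tfrac12\chi|Z_o|^2 .$$
Consequently the field
$$Z-\chi Z_o+\big(\tfrac12\chi|Z_o|^2\operatorname{sgn}\phi,\ 0\big)$$
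is admissible. The even distribution $\phi$ annihilates the odd function $g_{\chi Z_o}$, so (4.3) gives $\int\chi|Z_o|^2|\phi|\le0$.

A BV function which is not zero almost everywhere is non-zero on some interval. Therefore $\phi$ is supported in the finite set $E^*$. Taking $\chi$ in (4.2) locally constant near $E^*$ again gives a contradiction.

*Step 4: rigidity.* By Step 3, $\phi$ has isolated zeros in $U$. Put
$$N=(\phi,-\phi')/|(\phi,\phi')|\quad\text{on }U.$$
Apply (4.3) to $(1-\chi)Z+\chi N$, where $\chi\in C_c^\infty(U)$ and $0\le\chi\le1$. We obtain $\int\chi\,(\phi,-\phi')\cdot(N-Z)\le0$. Hence *every* certificate at $\Phi_0$ equals $N$ on $U$, and so is odd there. It follows that $g$ is odd on $U\cup I=\mathbb T$, and that $Hg=0$ on $I$.

Near a zero $\theta_*$ of $\phi$ of order $k$ we have $N=\operatorname{sgn}(\theta-\theta_*)^{k-1}W$, with $W$ analytic and $W(\theta_*)=(0,\pm1)$. So $g$, and with it $Hg$, is analytic except at the zeros of even order. These lie outside $I$ and are finite in number.

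At such a zero, $g$ is $\pm2\delta_{\theta_*}$ plus a piecewise analytic function. Thus
$$Hg=\pm\frac{2}{\pi(\theta-\theta_*)}+O\big(\big|\log|\theta-\theta_*|\big|\big).$$
But analytic continuation from $I$ gives $Hg=0$ up to the first such zero. So there are none, $Hg=0$ on $\mathbb T$, and $g=0$.

If all signs on $E$ were equal to some $\sigma$, or if $E$ were empty, then the constant pair $(0,\sigma)$ would be a certificate which is not odd. So both signs occur. By Lemma 2.3, any two points of $E$ with opposite signs are antipodal. Hence $E$ is one straight pair. ∎

### 4.4 Construction of a Global Field

Assume $\Phi>\Phi_c$. Each junction is then of type (a) or type (b) in Lemma 4.2. Choose a direction of tilt less than $\Phi$ such that:

- it is not tangent to an edge at a junction;
- it is not parallel to a line through two junctions;
- wherever it is tangent to an edge, the curvature is non-zero.

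By Sard's theorem almost every direction qualifies. Rotate coordinates so that this direction is vertical. For some $p_0>0$, all lines $x_1=s+px_2$ with $|p|\le p_0$ are then measured, and $V\supset\{|\xi_2|\le p_0|\xi_1|\}$.

Fix a closed square $Q$ containing $\overline\Omega$ in its interior. By a *ray polynomial* we mean a finite sum $\sum_ka_k(x_1)x_2^k$, with scalar or vector coefficients. The data control integrals against ray polynomials.

**Lemma 4.3.** *For $k\ge0$, $0<\varepsilon<1$ and $f\in L^2$ supported in $Q$,*
$$\Big|\int a(x_1)x_2^kf\,dx\Big|\le C_{k,\varepsilon}\|a\|_{C^1}\|f\|_1^\varepsilon\|Kf\|^{1-\varepsilon}.$$

The proof is given in Appendix B. Ray polynomials can also match any smooth function along the edges.

**Lemma 4.4.** *For $\psi\in C^\infty(\mathbb R^2)$ and $\eta>0$, there is a ray polynomial $P$ with smooth coefficients such that $|\psi-P|\le\eta d^2$ on $Q$.*

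*Proof.* By a partition of unity in $x_1$, it suffices to work near one line $x_1=s$. This line meets $\Gamma$ at finitely many points, with contact of order at most two.

Extend the edges slightly past their endpoints. By the Malgrange preparation theorem [17], near each intersection each edge lies in the zero set of a monic ray polynomial of degree one or two with smooth coefficients. Let $q$ be the product of these polynomials. Then $|q|\le Cd$ on a thin strip of $Q$ about the line.

The division theorem [17] states that a smooth function can be divided by a monic polynomial with smooth coefficients, giving a smooth quotient and a polynomial remainder with smooth coefficients. Thus $\psi=q^2\psi_1+R$, with $\psi_1$ smooth and $R$ a ray polynomial. Take $P=q^2\tilde\psi_1+R$, where $\tilde\psi_1$ is a polynomial uniformly close to $\psi_1$. ∎

To treat curved edges at a junction, placed at the origin, we also use the backprojections
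$$\int\kappa\big(\pm(x_1-px_2)\big)w(p)\,dp,\qquad\kappa(s)=s_+^k\ \text{ or }\ s_+^k\log|s|,\quad k\ge1,\quad w\in C_c^\infty(-p_0,p_0).\tag{4.4}$$
They are smooth off the origin. This is clear near $x_2=0$, and elsewhere follows by substituting $s=x_1-px_2$. By scaling, their $n$-th derivatives are $O(|x|^{1/2-n})$ near the origin.

**Lemma 4.5.** *Let $J$ be of type (a), and let $z_J^0$ be the homogeneous extension about $J$ of its strict field. Then there is a field $z_J=z_J^0+z_J^1+P_J$ such that, near $J$,*
$$z_J=\nu\ \text{ on }\Gamma\setminus\{J\},\qquad|z_J|\le1-cd^2 .$$
*The components of $z^1_J$ are finite sums of functions (4.4). The field $P_J$ is a ray polynomial with $C^2$ coefficients, smooth away from the abscissa of $J$.*

*Proof.* Put $J=0$ and $t=x_2/x_1$. The edges to the right of $J$ have the form $t=t_j(x_1)$, $1\le j\le n_0$, with $t_j$ smooth up to $x_1=0$ and the values $t_j(0)$ distinct. Choose $t_0$ so that the edges on both sides lie in $|t|<t_0$ near $J$, and decrease $p_0$ so that $p_0t_0<1$.

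Because $|z_J^0|$ is maximal at $t_j(0)$, we have $\partial_tz^0_J=\beta_j\nu_j^\perp$ there, for some number $\beta_j$. We shall arrange that
$$z_J=\nu,\qquad\partial_tz_J=\beta_j\nu^\perp\qquad\text{on }t=t_j(x_1).\tag{4.5}$$
For $z_J^0$, the defects in (4.5) are smooth functions of $x_1$ which vanish at $0$.

Fix $k\ge1$. Add the two functions (4.4) with the plus sign and weights $w_1,w_2$, where $w_2$ annihilates polynomials of degree at most $k$. For $|t|\le t_0$, the sum vanishes when $x_1<0$. When $x_1>0$ it equals $x_1^kG(t)$, where
$$G(t)=\int(1-pt)^kw_1(p)\,dp+\int(1-pt)^k\log(1-pt)\,w_2(p)\,dp .$$

Take one weight to be the $n$-th derivative of an approximate identity and the other to be zero, using $w_1$ if $n\le k$ and $w_2$ if $n>k$. Then $G$ converges in $C^1[-t_0,t_0]$ to a non-zero multiple of $t^n$. The linear map
$$(w_1,w_2)\mapsto\big(G(t_j(0)),G'(t_j(0))\big)_j\in\mathbb R^{2n_0}$$
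therefore has dense range, and so is onto.

Hence defects vanishing to order $k$ can be corrected, component by component, to smooth defects vanishing to order $k+1$. Continue until the order is $2n_0+2$.

Hermite interpolation in $t$ now removes the defects exactly, by adding $\sum_{n<2n_0}a_n(x_1)t^n$. The $a_n$ are smooth and vanish to order $2n_0+2$. So the coefficients $a_nx_1^{-n}$ are $C^2$ when extended by zero to $x_1<0$. We cut them off away from $0$. The edges on the left are treated independently, using the minus sign in (4.4).

As $r\to0$, the fields $z_J(r\,\cdot)$ converge to $z_J^0$ in $C^2$ on $\{1/2\le|x|\le2\}$, and the magnified edges converge to rays. By (4.5), $1-|z_J|^2$ and its $t$-derivative vanish on the edges. The limit $1-|z_J^0|^2$ is positive off the rays and has positive second $t$-derivative on them. Taylor's theorem gives $1-|z_J|^2\ge cd^2/|x|^2$ near $J$. ∎

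At a junction of type (b), the straight pair is a graph $x_2=\gamma(x_1)$. Both $\gamma$ and the normal $\nu(x_1)$ are Lipschitz, and smooth up to $J$ from either side. Near $J$ we set
$$z_J=P_J=\nu(x_1)\big(1-(x_2-\gamma(x_1))^2\big),\qquad z_J^0=z_J^1=0,$$
and we cut off the coefficients away from $J$. Then $|z_J|\le1-d^2$ near $J$, and $z_J=\nu$ on the pair.

The other edges at such a junction have tilt less than $\Phi$ at $J$. On each we fix a short closed initial arc, called *loose*. We choose it to be a graph over its tangent at $J$, to have all tangents of tilt less than $\Phi$, and to meet the vertical lines through junctions only at $J$.

**Lemma 4.6.** *There is a ray polynomial $P$ with Lipschitz coefficients such that*
$$z=\sum_J(z_J^0+z_J^1)+P$$
*satisfies $|z|\le1-cd^2$ on $Q$. Moreover $z=\nu$ on $\Gamma$, except at junctions and on the first halves of the loose arcs. Near the loose arcs at $J$, the field $z$ is Lipschitz, and smooth up to the vertical line through $J$ from either side. If there are no junctions of type (b), then the coefficients of $P$ are $C^2$.*

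*Proof.* Take cutoffs $\chi_J$ with small disjoint supports, equal to $1$ near $J$, and put $\chi_0=1-\sum\chi_J$. Using a tubular neighbourhood of $\Gamma$, choose a smooth field $z_{\rm out}$ near $\operatorname{supp}\chi_0$ which equals $\nu$ on $\Gamma$ and satisfies $|z_{\rm out}|\le1-cd^2$ in $Q$. Then
$$\tilde z=\chi_0z_{\rm out}+\sum_J\chi_Jz_J$$
has the required bound and values.

The difference $\tilde z-\sum_J(z_J^0+z_J^1)$ is a smooth field plus $\sum_J\chi_JP_J$. So it is a finite sum of terms $a(x_1)\psi(x)$, where $\psi$ is smooth and $a$ is either constant or a coefficient of some $P_J$. Replace each $\psi$ by its approximation from Lemma 4.4. This gives $z$ of the stated form and regularity, with $|z-\tilde z|\le C\eta d^2$. Now take $\eta$ small. ∎

### 4.5 Proof of Theorem 3.2

*Proof of (i).* Let $\mathrm{TV}(u)\le M$, $f=u-u^\dagger$ and $s=\|Kf\|$. Both $\mathrm{TV}(f)$ and $\|f\|_1$ are bounded, so in proving (3.1) we may assume that $s>0$ is small. We shall construct a smooth field $\bar z$ with
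$$|\bar z|\le1-cd^2+Ch\ \text{ on }\overline\Omega,\qquad\int_\Gamma|\bar z-\nu|\le Ch,\qquad\Big|\int f\operatorname{div}\bar z\Big|\le Ch,\tag{4.6}$$
where $h=s^{2\mu}$.

*Step 1: mollification.* Take $z$ from Lemma 4.6. The field $z*\rho_h$ satisfies the first bound in (4.6).

At distance $r$ from $J$, mollification changes $z_J^0$ by at most $C\min(1,h^2/r^2)$, because $\rho_h$ is even. It changes $z_J^1$ by at most $Chr^{-1/2}$, and $P$ by at most $Ch$. Hence $\int_\Gamma|z*\rho_h-z|\le Ch$.

There are three kinds of contribution to $\int f\operatorname{div}(z*\rho_h)$.

- By Lemma 2.2, (2.1) and Cauchy–Schwarz, $z_J^0$ contributes at most
$$C\int_V|\hat f||\hat\rho_h|\,\frac{d\xi}{|\xi|}\le Csh^{-1/2}.$$
- The divergence of $z_J^1$ is the backprojection of a locally square integrable function along measured lines. It contributes at most $C\|K(f*\rho_h)\|\le Cs$.
- $P*\rho_h$ is a ray polynomial of fixed degree. Its coefficients have $C^2$ norm $O(1/h)$, and $O(1)$ if there are no junctions of type (b). By Lemma 4.3 it contributes at most $Cs^{1-\varepsilon}/h$, or $Cs^{1-\varepsilon}$ respectively.

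For small $\varepsilon$, all contributions which are present are $O(h)$ in each of the three cases of the theorem. If there are no loose arcs, we take $\bar z=z*\rho_h$.

*Step 2: loose arcs.* Here $\mu=1/6$, so $s=h^3$. Write a loose arc as $y_2=\gamma(y_1)$, $0\le y_1\le\ell$, in orthonormal coordinates. By Lemma 4.6 there is $\ell'<\ell$ such that $z=\nu$ on the part $y_1\ge\ell'$. Add to $z*\rho_h$ the thin layer
$$G=\zeta_h(y_1)\,\chi\Big(\frac{y_2-\gamma(y_1)}{h^2}\Big)\big(\nu(y_1)-z\big).$$
Both cutoffs take values in $[0,1]$, and $\chi\in C_c^\infty(\mathbb R)$ has $\chi(0)=1$. The cutoff $\zeta_h$ rises from $0$ to $1$ on $[h,2h]$, equals $1$ up to $\ell'$, and falls to $0$ before $\ell$ in a way that does not depend on $h$.

Let $\bar z$ be the result of adding all these layers. For small $h$ they are disjoint and meet no other edge. On them $d\le Ch^2$ and $|z*\rho_h-z|\le Ch$, so $\bar z$ is within $Ch$ of a convex combination of $z$ and $\nu$. This gives the first two bounds in (4.6).

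For the third, note that $\|G\|_{H^n}\le Ch^{1-2n}$ for $n=1,2$, so $\|G\|_{H^{3/2}}\le Ch^{-2}$.

If $\xi\notin V$, then $|\xi\cdot(1,\gamma')|\ge c|\xi|$, since the tangents of the arc have tilt less than $\Phi$. Substitute $y_2=\gamma(y_1)+h^2t$ in the Fourier integral and integrate by parts $n$ times in $y_1$. Using $\|\zeta_h^{(n)}\|_1\le Ch^{1-n}$, we get
$$|\hat G(\xi)|\le Ch^{3-n}|\xi|^{-n},\qquad\xi\notin V,\quad n\ge1.$$
Taking $n=1$ for $|\xi|\le1/h$ and $n=3$ otherwise gives $\int_{V^c}|\hat G|\le Ch$. Since $|\xi||\hat f|\le\mathrm{TV}(f)$, Parseval's identity yields
$$\Big|\int f\operatorname{div}G\Big|\le Cs\|G\|_{H^{3/2}}+Ch\le Ch .$$
This proves (4.6).

*Step 3: the variational inequality.* By (4.6),
$$\mathrm{TV}(u^\dagger)-Ch\le\int\bar z\cdot Du\le\mathrm{TV}(u)-c\int d^2\,|Du|+Ch .\tag{4.7}$$

On a bounded Lipschitz domain $O$ we have the weighted Poincaré inequality [18]
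$$\inf_{a\in\mathbb R}\|f-a\|_{L^1(O)}\le C\int_O\operatorname{dist}(\cdot,\partial O)\,|Df|,$$
which extends to BV by approximation. Since edges meet at non-zero angles, $\overline\Omega\setminus\Gamma$ is covered by finitely many Lipschitz domains disjoint from $\Gamma$. On each of them $Df=Du$ and $\operatorname{dist}(\cdot,\partial O)\le d$.

Thus $f=f_0+f_1$, where $f_0$ lies in a fixed finite dimensional space of compactly supported step functions and $\|f_1\|_1\le C\int d\,|Du|$. By injectivity of $K$,
$$\|f_0\|_1\le C\|Kf_0\|_1\le C(s+\|f_1\|_1).$$
Cauchy–Schwarz now gives $\|f\|_1^2\le Cs^2+C\int d^2|Du|$. Together with (4.7), this is (3.1).

*Step 4: the rate.* Let $u=u_\lambda$. Comparison with $u^\dagger$ in (2.2) gives
$$\lambda\big(\mathrm{TV}(u)-\mathrm{TV}(u^\dagger)\big)\le\delta^2-s^2/4 .$$
For $\lambda=\delta^{2-2\mu}$ this bounds $\mathrm{TV}(u)$, and (3.1) yields
$$c\|f\|_1^2\le\delta^{2\mu}\Big(1-\tfrac14(s/\delta)^2+C(s/\delta)^{2\mu}\Big)\le C\delta^{2\mu}.\qquad∎$$

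*Proof of (ii).* Some junction has no certificate. Apply Lemma 4.1 with $r=c_1/\log(1/\delta)$, where $c_1$ is so small that $\|K(u_r-u^\dagger)\|\le\delta$.

For $b=Ku_r$, comparison with $u_r$ in (2.2) gives $\mathrm{TV}(u_\lambda)\le\mathrm{TV}(u_r)$ for every $\lambda$. For arbitrary data within the noise level and $\lambda\ge\delta^{2-\varepsilon}$, it gives $\mathrm{TV}(u_\lambda)\le\mathrm{TV}(u_r)+2\delta^\varepsilon$. In both cases
$$\mathrm{TV}(u_\lambda)\le\mathrm{TV}(u^\dagger)-cr .$$

For small $h$, cut off an extension of $\nu$ at distance of order $h$ from the edges and junctions. This gives a smooth field $z$ with $|z|\le1$ and $|\operatorname{div}z|\le C/h$, which equals $\nu$ on all of $\Gamma$ except a part of length $Ch$. Hence
$$\mathrm{TV}(u_\lambda)\ge\int z\cdot Du_\lambda\ge\mathrm{TV}(u^\dagger)-Ch-Ch^{-1}\|u_\lambda-u^\dagger\|_1 .$$
Taking $h$ to be a small multiple of $r$ gives $\|u_\lambda-u^\dagger\|_1\ge cr^2$. ∎

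## 5 Results for Particular Geometries

We begin with a general upper bound:
$$\text{if each arc of }I_\Phi\text{ contains at most one }\theta_j,\text{ then }\Phi_J\le\Phi.\tag{5.1}$$
Indeed, take $z$ constant on each side of the central beam through $J$, equal to the relevant $\nu_j$ or to zero. Then $g_Z$ is a multiple of $\delta_0+\delta_\pi$, which is even, so $Z$ is a certificate. The hypothesis of (5.1) holds for $\Phi$ near $\pi/2$. Hence $\Phi_c<\pi/2$ for every image.

### 5.1 Smooth Edges

If the edges are disjoint closed curves, then $\Phi_c=0$. The concentric rings of [1] are an example. TV regularisation recovers such an image with error $O(\delta^{1/2-\varepsilon})$ from an arbitrarily small tilt range. The constant depends on the image and on $\Phi$, so this is consistent with the blurring seen in [1] at a fixed noise level.

### 5.2 Crossing Edges

Consider $u^\dagger=\sum_ia_i1_{O_i}$, where $a_i\ne0$ and the smooth boundaries $\partial O_i$ meet pairwise transversally. Phantoms built from ellipses in general position have this form. Every junction then consists of straight pairs.

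**Theorem 5.1.** *If a junction consists of $n\ge2$ straight pairs with tilts $\tau_1\ge\tau_2\ge\dots\ge\tau_n$, then $\Phi_J=\tau_2$.*

*Proof.* By (5.1), $\Phi_J\le\tau_2$. Suppose that $Z$ is a certificate at some $\Phi<\tau_2$. Choose $\theta_1\in I_\Phi$ with $\sigma_1=1$ and put $t=\theta-\theta_1$. The condition $H(g_Z)_o(\theta_1)=0$ reads $\langle g_Z,\operatorname{p.v.}1/\sin t\rangle=0$.

We have $g_Z=(A-\sin t)+(B-\cos t)'$. By Lemma 2.3, $A=O(|\sin t|)$ and $B-\cos t=O(\sin^2t)$ near $t=0$ and $t=\pi$. We may therefore integrate by parts, and obtain
$$\int_{\mathbb T}\frac{1-A\sin t-B\cos t}{\sin^2t}\,dt=0 .$$
The integrand is non-negative, so $Z=(\sin t,\cos t)$. Then $|B|<1$ at the second invisible pair, a contradiction. ∎

Thus one invisible curve through a crossing is harmless, whereas two reduce the rate to a logarithmic one.

### 5.3 Corners

**Theorem 5.2.** *Let $J$ have two edges. Then $\Phi_J>0$ if and only if both point strictly to the same side of the central beam, that is, $\sin\theta_1\sin\theta_2>0$. In that case let $\alpha<\pi$ be the angle between them, and let $\tau_*=\min_j\tau(\theta_j)$. Then*
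$$\tau_*-C\alpha^{2/3}\le\Phi_J\le\tau_*$$
*with an absolute constant $C$.*

*Proof.* The upper bound follows from (5.1), as does $\Phi_J=0$ when $\sin\theta_1\sin\theta_2\le0$. By symmetry, assume now that $0<\theta_1<\theta_2<\pi$. The two signs are opposite, since the jumps around $J$ sum to zero.

Let $Z$ be a certificate at $\Phi$. Then $w=H(g_Z)_o$ is supported in $\{\tau\le\Phi\}$ and satisfies $\|w\|_{H^{-1}}\le C$. On $I_\Phi$ we have $g_Z=-Hw$. Cutting off the kernel away from the support of $w$ and taking its $H^1$ norm gives
$$|g_Z(\theta)|\le C(\tau(\theta)-\Phi)^{-3/2},\qquad\theta\in I_\Phi.\tag{5.2}$$
If $\Phi<\tau_*$, it follows that $2=|B(\theta_2)-B(\theta_1)|\le C\alpha(\tau_*-\Phi)^{-3/2}$. This is the lower bound.

Finally, suppose there were certificates at angles tending to $0$, and let $Z$ be a weak-* limit point of them. By (5.2), their second components converge locally uniformly on $(0,\pi)$ along a subsequence. So $B(\theta_j)=\sigma_j$.

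For this limit, $(g_Z)_e$ and $w$ are supported in $\{0,\pi\}$. As $w$ is odd and lies in $H^{-1}$, it is a multiple of $\delta_0-\delta_\pi$. Thus $g_Z=a/\sin\theta$ on $(0,\pi)$ for some $a$. Boundedness of $A$ and $B$ forces $a=0$, which contradicts part 1 of Lemma 2.3. ∎

**Example 5.3.** Let $u^\dagger$ be the indicator of a polygon with no side parallel to the central beam. At a vertex which is extreme in the direction $e^\perp(0)$, both edges point to the same side of the beam. Hence $\Phi_c>0$, and for small tilt ranges (2.2) converges no faster than logarithmically. Rounding the corners smoothly, by however little, changes the rate to $O(\delta^{1/2-\varepsilon})$.

## 6 Conclusions and Outlook

For piecewise constant images, the invisibility of an edge does not in itself prevent stable recovery by TV regularisation. The obstruction lies at points where invisible edges meet. There the TV may be lowered by a perturbation whose data are exponentially small. A convex problem on the circle decides whether this happens, and it produces a single critical angle.

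Three questions remain. The first is the effect of the constraint $u\ge0$ at junctions which border on vacuum, such as the corners of the crystal in [1]; our lower bound does not cover these. The second is the size of the constants, which governs the behaviour at realistic noise levels. The third is whether a directional penalty on the sinogram, as in [1], lowers the critical angle. Theorem 3.2 suggests that the junctions are where an additional prior has most to gain at low noise.

## Appendix A. Lemma 2.3

*Proof of part 1.* Here $A=-B'$, so $B^2+B'^2\le1$. Thus $|(\arcsin B)'|\le1$ wherever $|B|<1$.

*Proof of part 2.* Take $\theta_0=0$ and $B(0)=1$. Put $g=g_Z$ and $y=1-B\ge0$. Near $0$ the function $y$ is Lipschitz, $A=g+y'$ and $A^2\le2y$.

Hence $y'\to-g(0)$ as $\theta\to0$. Since $y(0)=0$ and $y\ge0$ on both sides of $0$, we get $g(0)=0$. It follows that $Y(t)=\max_{|\theta|\le t}y$ satisfies $Y\le Ct^2+t\sqrt{2Y}$. So $y=O(\theta^2)$ and $A=O(|\theta|)$.

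*Proof of part 3.* The hypothesis gives
$$\Big(\frac g\theta+\frac{y'}\theta\Big)^2\le\frac{2y}{\theta^2}-c .$$
Average this over $(t^2,t)$ with respect to $d\theta/\theta$. By integration by parts, the averages of $y'/\theta$ and $2y/\theta^2$ differ by $O(1/|\log t|)$. Let $\kappa$ be a limit point of these averages as $t\to0$. Jensen's inequality gives
$$(g'(0)+\kappa)^2\le\kappa-c .$$
Therefore the smooth field
$$Z_1=(A_1,B_1)=(g+\kappa\theta,\ 1-\kappa\theta^2/2)$$
has $g_{Z_1}=g$ and $|Z_1|^2\le1-c\theta^2/2$ near $0$.

Given $\eta>0$, choose a logarithmic cutoff $\chi$ with small support, equal to $1$ near $0$ and satisfying $|\theta\chi'|\le\eta$. Put
$$\tilde Z=\chi Z_1+(1-\chi)Z-\big(\chi'(B_1-B),\,0\big).$$
Then $g_{\tilde Z}=g$. By part 2, the last term is $O(\eta|\theta|)$, and the first components of $Z$ and $Z_1$ are $O(|\theta|)$. The last term therefore changes the squared modulus by $O(\eta\theta^2)$. For small $\eta$, the field $\tilde Z$ has the required properties. ∎

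## Appendix B. Lemma 4.3

*Proof.* Modify $a$ outside the projection of $Q$ so that it is supported in a fixed interval and has $k$ vanishing moments. This increases $\|a\|_{C^1}$ by at most a constant factor. With $\ell(s)=p_0\min(1,|s|)$ and $\langle s\rangle=(1+s^2)^{1/2}$, we then have
$$\|\langle s\rangle\ell^{-k}\hat a\|_2\le C\|a\|_{C^1}.$$

Define
$$m(s)^2=|s|^{-1}\int_{|t|\le p_0|s|}|\hat f(s,t)|^2\,dt .$$
By (2.1), $\|m\|_2\le C\|Kf\|$.

For fixed $s$, consider $G(t)=\hat f(s,\ell(s)t)$ on $[-1,1]$. It satisfies $\|G\|_2\le C\langle s\rangle^{1/2}m(s)$, and $\|G\|_{C^n}\le C_n\|f\|_1$ for every $n$. Interpolating with $n$ large gives
$$\ell(s)^k|\partial_2^k\hat f(s,0)|=|G^{(k)}(0)|\le C\|f\|_1^\varepsilon\langle s\rangle^{1/2}m(s)^{1-\varepsilon}.$$

By Parseval's identity in $x_1$ and Hölder's inequality,
$$\Big|\int a(x_1)x_2^kf\,dx\Big|\le C\int|\hat a(s)||\partial_2^k\hat f(s,0)|\,ds\le C\|f\|_1^\varepsilon\,\|\langle s\rangle\ell^{-k}\hat a\|_2\,\|\langle s\rangle^{-1/2}\|_{2/\varepsilon}\,\|m\|_2^{1-\varepsilon}.$$
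The norm of $\langle s\rangle^{-1/2}$ is finite because $\varepsilon<1$. ∎
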